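\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem,hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\RB}{\mathrm{RB}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of the Utility Gains\\ of Averaged Conformal Risk Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaged Conformal Risk Calibration, or ACRC, activates a fixed recommendation rule at least as often as the raw and Rao--Blackwell calibrators under the same risk budget. Qiao, Lin, Chen, Wang, and Yao showed that, near the budgets, the resulting utility gains have orders $n^{-1}$ and $n^{-1/2}$, with explicit positive coefficients. We give a shorter proof of their theorem, for any fixed number of constraints and with no added assumption. Raw and ACRC apply one Lipschitz function to the arithmetic and harmonic means of a shifted Bernoulli count, and these means differ by at most one. Both rescaled gains are therefore bounded on every sample. It suffices to compute their limits along deterministic sequences and apply bounded convergence. No exponential tail bound, Wasserstein approximation, or covariance estimate is needed. The same argument shows that the gain over raw keeps its sign and order for any nonzero limiting loss covariance.
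\end{abstract}

\section{Introduction}
A risk calibrator turns held-out losses into the probability of serving a modified recommendation. Qiao et al.\ \cite{acrc} introduced the ACRC calibrator and compared it with two others, called raw and Rao--Blackwell (RB). Their main theorem gives the leading term of its utility advantage when calibration users are drawn without replacement from a fixed population. It is Theorem~5.2 of \cite{acrc} for two risk constraints, and Theorem~A.8 for several.

Three features complicate that theorem. RB averages over auxiliary coins whose biases are themselves sampled. The binding constraint changes with the sample. Utility is measured on the unsampled users, so it is correlated with activation. The original proof treats each feature with its own probabilistic estimates.

Our proof starts from a bound that holds for every loss vector. At level $\alpha$, ACRC exceeds raw by at most $1/(\alpha n)$ and exceeds RB by at most $2/(\alpha\sqrt n)$. These are already the orders in the theorem, so an event of vanishing probability cannot affect either coefficient. We may then follow one convergent sequence of samples. Along it the coin biases are nonrandom, the binding constraint settles, and the evaluation gain is a convergent sequence of numbers.

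This note makes three contributions.
\begin{enumerate}[leftmargin=*,nosep]
\item \textbf{A uniform comparison of the calibrators.} One elementary inequality for a harmonic mean bounds both increments and identifies the coefficient against raw.
\item \textbf{A short proof of the utility theorem.} Both limits follow from one deterministic calculation and bounded convergence. We also derive the validity theorem of \cite{acrc} by counting.
\item \textbf{Positive gains under singular covariance.} For the sign and order of the gain over raw, positive definiteness of the limiting covariance $\Sigma$ can be weakened to $\Sigma\ne0$.
\end{enumerate}

\section{Related Work}
\paragraph{The original proof.}
The operator ACRC and the statements of Theorems~\ref{thm:valid} and~\ref{thm:main} are due to Qiao et al.\ \cite{acrc}. Theirs is the only earlier proof of the utility theorem that we know. We keep its two sources of Gaussian fluctuation and its observation that a unique bottleneck is eventually shared by raw and ACRC. That proof also passes to almost surely convergent subsequences in its RB step. We make one almost sure reduction for the whole theorem, and we use no result of \cite{acrc} as an input.

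\paragraph{Risk control and randomization.}
Conformal risk control was introduced in \cite{crc}, and Bai and Jin formulate risk control through $e$-values \cite{score}. Bai and Ramdas characterize exchangeable validity by leave-one-out sums \cite{bairamdas}. Schlag uses randomization to reduce bounded observations to finitely valued ones \cite{schlag}. Our counting step is the usual conformal $e$-value for binary scores \cite{vovk}, as displayed in \cite[Appendix~A.1]{vovkwang}.

\paragraph{Inverse moments.}
Integrating a generating function to obtain an inverse moment is the method of Chao and Strawderman \cite{chao}. Taylor expansion of the reciprocal is also classical, and Audenaert reviews both approaches \cite{audenaert}. Proposition~\ref{prop:gap} combines these devices. Its asymptotic content agrees with Proposition~A.4 of \cite{acrc}, which is derived from a Bernoulli covariance identity.

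\section{Calibration in a Fixed Population}\label{sec:setting}
Fix $n\ge1$ and $\alpha\in(0,1)$, and put $A=\alpha(n+1)$. Given losses $l\in[0,1]^n$, let $K$ be the sum of independent coins $B_i\sim\mathrm{Bernoulli}(l_i)$. Write
\[
s=\E K=\sum_i l_i,\qquad V=\operatorname{Var}K=\sum_i l_i(1-l_i),\qquad H=\Big(\E\frac1{1+K}\Big)^{-1}.
\]
Thus $1+K$ has arithmetic mean $1+s$ and harmonic mean $H\le1+s$. With $f(x)=\min\{1,A/x\}$ for $x>0$, the raw, RB, and ACRC calibrators are
\begin{equation}\label{eq:operators}
w_0=f(1+s),\qquad w_{\RB}=\E f(1+K),\qquad w_+=f(H).
\end{equation}
The values of raw and ACRC before clipping are $a_0=A/(1+s)$ and $a_+=A/H$.

\paragraph{Several constraints and signed utility.}
A pool contains $M>n$ users. User $u$ has a nonrandom loss vector $l_u\in[0,1]^m$ and a nonrandom gain $g_u$ of either sign. Let $r_M$ and $\Sigma_M$ be the pool mean and covariance of the losses, with divisor $M$, and let $\mu_M$ be the pool mean gain. The calibration set $C$ is a uniform subset of size $n$. Its complement $T$ has mean gain $\overline g_T$.

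A subscript $k$ marks a quantity computed from the $k$th losses of the users in $C$ at level $\alpha_k$. For $c\in\{0,\RB,+\}$, define the activation probability and the utility increment
\[
p_c=\min_{1\le k\le m}w_{c,k},\qquad \Delta D_c=\E_C\big[(p_+-p_c)\,\overline g_T\big].
\]
As in the theorem of \cite{acrc}, these probabilities are not rounded.

\section{ACRC as a Harmonic Mean}
\subsection{Validity by counting}
The original proof of validity is already brief and differentiates a product. Counting successful coins gives the same identity without calculus.

\begin{theorem}[{\cite[Theorem~4.1]{acrc}}]\label{thm:valid}
For $N=n+1$ and every $l\in[0,1]^N$,
\begin{equation}\label{eq:loo}
\sum_{i=1}^N l_i\,a_+(l_{-i})=A\Big[1-\prod_{i=1}^N(1-l_i)\Big]\le A.
\end{equation}
Every exchangeable $L\in[0,1]^N$ satisfies $\E[L_Nw_+(L_{1:n})]\le\alpha$. Also $w_+\ge\max\{w_0,w_{\RB}\}$ pointwise.
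\end{theorem}

\begin{proof}
If exactly $j\ge1$ of the $N$ coins succeed, the sum $\sum_iB_i/(1+\sum_{i'\ne i}B_{i'})$ has $j$ nonzero terms, each equal to $1/j$. So this sum is the indicator that some coin succeeds, and taking expectations gives \eqref{eq:loo}. For exchangeable $L$, the $N$ terms $L_ia_+(L_{-i})$ have a common mean, which is at most $A/N=\alpha$. Validity follows from $w_+\le a_+$. Finally, $H\le1+s$ gives $w_0\le w_+$, and $w_{\RB}$ is at most both $1$ and $a_+$.
\end{proof}

\subsection{The gap between the two means}
The next inequality is the only estimate of the harmonic mean that we need.

\begin{proposition}\label{prop:gap}
If $s>0$, then
\begin{equation}\label{eq:gap}
\Big(\frac{s}{1+s}\Big)^{3}\,\frac Vs\ \le\ 1+s-H\ \le\ \frac Vs\ \le\ 1.
\end{equation}
Consequently, for every $l\in[0,1]^n$,
\begin{equation}\label{eq:uniform}
0\le n\,(w_+-w_0)\le\frac1\alpha,\qquad 0\le\sqrt n\,(w_+-w_{\RB})\le\frac2\alpha.
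\end{equation}
\end{proposition}

\begin{proof}
Let $P(t)=\E(1-t)^K=\prod_i(1-tl_i)$, so that $\int_0^1P(t)\,dt=1/H$. Put $\theta=\sum_il_i^2/s=1-V/s\in(0,1]$. For $0\le t<1$, Jensen's inequality with weights $l_i/s$ gives
\[
-\frac{P'(t)}{P(t)}=\sum_i\frac{l_i}{1-tl_i}\ge\frac{s}{1-\theta t},
\qquad\text{that is,}\qquad
(s+\theta)P(t)\le-\frac{d}{dt}\big[(1-\theta t)P(t)\big].
\]
Integration over $[0,1]$ yields $(s+\theta)/H\le1$, which is the upper bound in \eqref{eq:gap}.

For the lower bound, take expectations in
\[
\frac1{1+x}\ge\frac{1-x^4}{1+x}=1-x+x^2-x^3,\qquad x=\frac{K-s}{1+s}>-1.
\]
Since $\E(K-s)^3=\sum_il_i(1-l_i)(1-2l_i)\le V$, we obtain $(1+s)/H-1\ge sV/(1+s)^3$. Now multiply by $H\ge s$.

If $s=0$ then $H=1$, so $0\le1+s-H\le1$ in all cases. The function $f$ is $1/A$-Lipschitz. Hence
\[
w_+-w_0\le\frac1A,\qquad w_+-w_{\RB}\le\frac{\E|1+K-H|}{A}\le\frac{1+\sqrt V}{A}.
\]
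Together with $A\ge\alpha n$, $V\le n$, and Theorem~\ref{thm:valid}, this gives \eqref{eq:uniform}.
\end{proof}

\section{From Uniform Bounds to Utility}
We state the theorem for $m$ constraints, as in \cite[Theorem~A.8]{acrc}. The case $m=2$ contains \cite[Theorem~5.2]{acrc}.

\begin{theorem}[Utility gains near the budgets]\label{thm:main}
Fix $m\ge1$ and $\alpha_1,\ldots,\alpha_m\in(0,1)$. Take a sequence of pools with $|g_u|\le B_g$ and
\begin{gather*}
n\to\infty,\qquad n/M\to\rho\in[0,1),\qquad \Sigma_M\to\Sigma,\qquad \mu_M\to\mu>0,\\
\sqrt n\,(\alpha_k-r_{M,k})\to h_k\in\mathbb R\quad(1\le k\le m).
\end{gather*}
Put $\nu_k=\alpha_k(1-\alpha_k)-\Sigma_{kk}\ge0$. With $X\sim N_m(0,(1-\rho)\Sigma)$ and $Z\sim N(0,1)$, set
\[
q_k(x)=\frac{(x_k-h_k)_+}{\alpha_k},\qquad b_k(x)=\frac{\E_Z(x_k-h_k+\sqrt{\nu_k}\,Z)_+}{\alpha_k}.
\]
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Against RB,
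\begin{equation}\label{eq:rb}
\sqrt n\,\Delta D_{\RB}\longrightarrow\mu\,\E\Big[\max_kb_k(X)-\max_kq_k(X)\Big].
\end{equation}
\item Suppose that $\Sigma$ is positive definite. More generally, it is enough that every $\Sigma_{kk}>0$ and that, almost surely, $\max_kq_k(X)$ is zero or is attained only once. Let $I_k$ indicate that $q_k(X)$ is positive and exceeds every other $q_j(X)$. Then
\begin{equation}\label{eq:raw}
n\,\Delta D_0\longrightarrow\mu\sum_{k=1}^m\frac{\nu_k}{\alpha_k^2}\,\E I_k.
\end{equation}
\end{enumerate}
Both limits are strictly positive if every $\nu_k>0$.
\end{theorem}

\paragraph{Where the two rates come from.}
Just above the clipping point, $f$ has slope about $-1/(\alpha n)$. Passing from raw to ACRC lowers its argument by about $V/s\to\nu/\alpha$, which explains the coefficient $\nu/\alpha^2$. RB instead perturbs the argument by coin noise of size $\sqrt{n\nu}$, which explains the order $n^{-1/2}$. Appendix~\ref{app:proofs} gives the proof.

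\paragraph{Tied constraints.}
Part (b) excludes ties in order to name the binding constraint. A positive lower bound does not require this.

\begin{corollary}\label{cor:singular}
In the setting of Theorem~\ref{thm:main}, without the hypothesis of part (b), suppose that $\Sigma\ne0$ and every $\nu_k>0$. Then
\[
\liminf n\,\Delta D_0\ \ge\ \mu\,\Big(\min_k\frac{\nu_k}{\alpha_k^2}\Big)\Pr\Big\{\max_kq_k(X)>0\Big\}\ >\ 0.
\]
\end{corollary}

\section{Discussion and Conclusion}
The utility theorem reduces to a calculation along one sequence of samples because the rescaled increments are bounded. Table~\ref{tab:compare} lists the steps that this reduction replaces. Both proofs use the finite-population and Lindeberg central limit theorems, which produce $X$ and $Z$. We add one textbook tool, Skorokhod's representation theorem. Like the original argument, ours gives no rate of convergence to the limiting coefficients. We do not revisit the admissibility, minimax, or experimental results of \cite{acrc}.

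\begin{table}[ht]
\centering\small
\caption{Steps in the two proofs of the utility theorem.}\label{tab:compare}
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Issue & Proof in \cite{acrc} & Present proof\\
\midrule
Inverse moment & Covariance identity and leave-one-out bounds & Inequality \eqref{eq:gap}\\
Atypical samples & Hoeffding's bound without replacement and moment estimates & No separate step, by \eqref{eq:uniform}\\
Auxiliary coins & Conditional Wasserstein convergence and $L^1$ replacement of a denominator & Lindeberg's theorem with nonrandom biases\\
Clipping and switching & Clipped joint limits, with margins around thresholds and ties & One minimum over $m+1$ numbers\\
Dependent gains & Second moments of the increments and a covariance bound & Bounded convergence\\
\bottomrule
\end{tabularx}
\end{table}

\appendix
\section{Complete Proofs}\label{app:proofs}
We write $\Rightarrow$ for convergence in law and use three classical theorems.
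\begin{itemize}[leftmargin=*]
\item \emph{Lindeberg} \cite[Theorem~27.2]{billpm}. If $S_n$ is a sum of independent centered variables bounded by one and $\operatorname{Var}(S_n)/n\to\nu$, then $S_n/\sqrt n\Rightarrow N(0,\nu)$.
\item \emph{H\'ajek} \cite{hajek}, see also \cite[Theorem~1]{liding}. Take uniformly bounded real populations of size $M$ with means $\overline y_M$ and variances tending to $\sigma^2$. If $n\to\infty$ and $n/M\to\rho<1$, the mean of a uniform $n$-subset $C$ satisfies $\sqrt n(\overline y_C-\overline y_M)\Rightarrow N(0,(1-\rho)\sigma^2)$.
\item \emph{Skorokhod} \cite[Theorem~6.7]{billcpm}. If random vectors satisfy $W_n\Rightarrow W$, some probability space carries copies of $W_n$ and $W$ for which the convergence is almost sure.
\end{itemize}
Recall also that the mean of a uniform $j$-subset has variance at most $1/j$ times the population variance. The degenerate cases $\nu=0$ and $\sigma=0$ above follow from Chebyshev's inequality.

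\subsection{One deterministic sequence of losses}
\begin{proposition}\label{prop:det}
Fix $\alpha$ and let $n\to\infty$ along nonrandom loss vectors with $(s-n\alpha)/\sqrt n\to y$ and $V/n\to\nu$. Then
\[
\sqrt n\,(1-a_0)\to\frac y\alpha,\qquad
n\,(a_+-a_0)\to\frac{\nu}{\alpha^2},\qquad
\sqrt n\,(1-w_{\RB})\to\frac{\E(y+\sqrt\nu\,Z)_+}{\alpha}.
\]
\end{proposition}

\begin{proof}
The first limit follows from $s/n\to\alpha$ and $(1+s-A)/\sqrt n\to y$. By \eqref{eq:gap}, $1+s-H\to\nu/\alpha$, so
\[
n\,(a_+-a_0)=\frac{nA}{(1+s)H}\,(1+s-H)\longrightarrow\frac{\nu}{\alpha^2}.
\]
For the third limit, Lindeberg's theorem gives $Y_n=(1+K-A)/\sqrt n\Rightarrow y+\sqrt\nu\,Z$. Therefore
\[
\sqrt n\,\big(1-f(1+K)\big)=\frac{(Y_n)_+}{A/n+(Y_n)_+/\sqrt n}\ \Rightarrow\ \frac{(y+\sqrt\nu\,Z)_+}{\alpha}.
\]
The left side lies in $[0,|Y_n|/\alpha]$ and $\E Y_n^2\to y^2+\nu$. It is thus bounded in $L^2$, and its mean converges as well.
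\end{proof}

\subsection{The utility theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first arrange for the samples to converge almost surely.

\paragraph{Reduction to one sequence.}
H\'ajek's theorem, applied to each linear combination of the loss coordinates, gives $((s_k-nr_{M,k})/\sqrt n)_k\Rightarrow X$. The pool mean of $l_{u,k}(1-l_{u,k})$ is $r_{M,k}(1-r_{M,k})-(\Sigma_M)_{kk}$, which tends to $\nu_k$. Both $C$ and $T$ are uniform subsets whose sizes tend to infinity, so $V_k/n\to\nu_k$ and $\overline g_T\to\mu$ in probability. Hence
\begin{equation}\label{eq:stat}
W_n(C)=\bigg(\Big(\frac{s_k-n\alpha_k}{\sqrt n}\Big)_k,\ \Big(\frac{V_k}{n}\Big)_k,\ \overline g_T\bigg)\ \Rightarrow\ \big(X-h,\ (\nu_k)_k,\ \mu\big).
\end{equation}
Take almost surely convergent copies $W_n'$ by Skorokhod's theorem. Given $W_n'$, draw $C$ uniformly from the finitely many $n$-subsets with $W_n(C)=W_n'$. Each $C$ is still a uniform $n$-subset, and \eqref{eq:stat} now holds almost surely.

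Fix an outcome where it holds, and put $z_k=(X_k-h_k)/\alpha_k$. Proposition~\ref{prop:det} gives, for each $k$ and for $c\in\{0,+\}$,
\begin{equation}\label{eq:path}
\sqrt n\,(1-a_{c,k})\to z_k,\qquad
n\,(a_{+,k}-a_{0,k})\to\frac{\nu_k}{\alpha_k^2},\qquad
\sqrt n\,(1-w_{\RB,k})\to b_k(X).
\end{equation}

\paragraph{Limits of the two increments.}
Treat clipping as one more constraint by setting $a_{0,m+1}=a_{+,m+1}=1$ and $z_{m+1}=0$. Then $p_c=\min_{k\le m+1}a_{c,k}$ for $c\in\{0,+\}$, and $\max_{k\le m+1}z_k=\max_kq_k(X)$. Taking maxima in \eqref{eq:path} gives
\begin{equation}\label{eq:deficits}
\sqrt n\,(1-p_c)\to\max_kq_k(X)\quad(c\in\{0,+\}),\qquad \sqrt n\,(1-p_{\RB})\to\max_kb_k(X).
\end{equation}
By subtraction, $\sqrt n\,(p_+-p_{\RB})\to\max_kb_k(X)-\max_kq_k(X)$.

Under the hypothesis of (b), the largest of $z_1,\ldots,z_{m+1}$ has an almost surely unique index $J$. For positive definite $\Sigma$, each tie confines $X$ to a hyperplane. Under the weaker hypothesis, $\Sigma_{kk}>0$ excludes ties at zero, and ties at a positive maximum are excluded by assumption. By the first limit in \eqref{eq:path}, both minima $p_0$ and $p_+$ are eventually attained at $J$. Since $I_k=\mathbf 1\{J=k\}$, eventually
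\[
n\,(p_+-p_0)=n\,(a_{+,J}-a_{0,J})\longrightarrow\sum_{k=1}^m\frac{\nu_k}{\alpha_k^2}\,I_k.
\]

\paragraph{Expectations and signs.}
We have $0\le p_+-p_c\le\max_k(w_{+,k}-w_{c,k})$. By \eqref{eq:uniform}, both rescaled increments are therefore at most $2/\min_k\alpha_k$. Also $|\overline g_T|\le B_g$ and $\overline g_T\to\mu$. Bounded convergence applied to the products proves \eqref{eq:rb} and \eqref{eq:raw}.

If $\nu_k>0$, then $x_k-h_k+\sqrt{\nu_k}\,Z$ takes both signs with positive probability, so $b_k(x)>q_k(x)$ for every $x$. When all $\nu_k>0$, this makes the limit in \eqref{eq:rb} positive. The limit in \eqref{eq:raw} is then positive because $\sum_k\E I_k=\Pr\{J\le m\}\ge\Pr\{X_1>h_1\}>0$.
\end{proof}

\subsection{Deficits and singular covariance}
\paragraph{The other conclusions of the original theorem.}
Theorem~A.8 of \cite{acrc} also gives the limits of the mean activation increments and of the mean deficits $\sqrt n\,\E_C(1-p_c)$. The former are Theorem~\ref{thm:main} with $g_u\equiv1$. For the latter, the Lipschitz property of $f$ gives
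\[
0\le\sqrt n\,(1-p_0)\le\sum_k\frac{|1+s_k-A_k|}{\alpha_k\sqrt n}.
\]
This is bounded in $L^2$ because $\operatorname{Var}_C(s_k)\le n$ and $\E_Cs_k-n\alpha_k=O(\sqrt n)$. The other two rescaled deficits differ from it by bounded amounts, so all three limits in \eqref{eq:deficits} pass to expectations. The sign argument above also gives the weaker strictness condition noted in \cite{acrc}. The limit in \eqref{eq:rb} is positive whenever, with positive probability, some maximizer $k$ of $q_k(X)$ has $\nu_k>0$.

\begin{proof}[Proof of Corollary~\ref{cor:singular}]
Keep the almost sure construction. On the event $\max_kq_k(X)>0$, the limits \eqref{eq:deficits} show that eventually $p_0\le p_+<1$. Neither minimum is then attained at $m+1$, so $p_+-p_0\ge\min_{k\le m}(a_{+,k}-a_{0,k})$. By \eqref{eq:path},
\[
\liminf n\,(p_+-p_0)\,\overline g_T\ \ge\ \mu\min_k\frac{\nu_k}{\alpha_k^2}
\]
on this event. Off the event, the lower limit is nonnegative. The variables are uniformly bounded, so Fatou's lemma gives the stated bound. Finally, a nonzero covariance matrix has some $\Sigma_{kk}>0$, and then $\Pr\{X_k>h_k\}>0$.
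\end{proof}

\end{document}
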